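\documentclass[envcountsect,envcountsame,11pt]{llncs}

\usepackage[left=3cm,right=3cm,top=3.5cm,bottom=3.5cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage[citecolor=blue,linkcolor=blue,colorlinks=true]{hyperref}

\newcommand{\np}{\mbox{{\normalfont NP}}}
\newcommand{\ppad}{\mbox{{\normalfont PPAD}}}
\newcommand{\pspace}{\mbox{{\normalfont PSPACE}}}
\newcommand{\pnp}{\mathrm{P}^{\mathrm{NP}}}
\newcommand{\eotl}{{\mbox{{\sc End of line}}}}
\newcommand{\sperner}{{\mbox{{\sc Sperner}}}}
\newcommand{\twodb}{{\mbox{{\sc 2D-discrete-Brouwer}}}}
\newcommand{\qbf}{{\mbox{{\sc QBF}}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cuts}{\mathbf{a}}
\newcommand{\tin}{\mathrm{in}}
\newcommand{\tout}{\mathrm{out}}
\newcommand{\Add}{\mathrm{Add}}
\newcommand{\Mul}{\mathrm{Mul}}

\begin{document}
\title{The Complexity of Path-following in Two-dimensional Sperner/Brouwer
Functions with a Constant Number of Periodic Patches}
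\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Goldberg proved that the solution reached by the natural path-following
algorithm is \pspace-complete to compute for two-dimensional discrete Brouwer
functions and Sperner colourings. In his theorem the colouring is given by a
boolean circuit, and the reduction uses that circuit to evaluate a formula.

We show that no circuit is needed in the input. There is one fixed finite array
of rectangular patches, each carrying a fixed periodic pattern, for which the
problem is \pspace-complete when the input consists only of the side lengths of
the patches, written in binary. The hard colourings therefore have a constant
number of distinct rows and columns. The number of patches and the period are
large constants, which we do not optimise. We also observe that lexicographic
search meets Goldberg's definition of a path-following algorithm. Under that
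definition, his conjecture that all path-following algorithms for
\ppad-complete problems have \pspace-complete outputs is false unless
$\pspace=\pnp$.
\end{abstract}

\section{Preliminaries}

This section defines the problems and the restricted instances that we study,
states the results, and compares them with earlier work. The first three
definitions follow~\cite{CD,G15,Pap94}.

\begin{definition}\label{def:pfa}
An instance of \eotl\ is a directed graph on bit strings, with indegrees and
outdegrees at most 1, given by predecessor and successor circuits. The vertex
{\bf 0} has an outgoing arc and no incoming arc. A solution is any other vertex
of degree 1.

An \np\ search problem $X$ is in \ppad\ if it has a reduction $(f,g)$ to \eotl.
Here $f$ and $g$ are computable in polynomial time, and $g$ takes each solution
of $f(I)$ to a solution of $I$. Each such reduction defines a {\em
path-following algorithm} for $X$, which walks from {\bf 0} to the end $v$ of
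its path in $f(I)$ and returns $g(v)$.
\end{definition}

\begin{definition}\label{def:brouwer}
A {\em discrete Brouwer function} assigns colours in $\{0,1,2\}$ to the integer
points $(x,y)$ with $0\le x,y<2^n$, subject to a boundary condition: the left
side has colour 1, the rest of the bottom side has colour 2, and the rest of the
boundary has colour 0. A {\em solution} is a unit square with all three colours
among its corners. We name a square by its lower left corner. \twodb\ is the
problem of finding a solution, given a circuit for the colouring.
\end{definition}

\begin{definition}\label{def:natural}
The {\em natural path-following algorithm} starts in the square $(0,0)$. Until
it is in a solution, it leaves the current square through a side that has colour
1 on the left and colour 2 on the right, as seen in the direction of travel.
Given two such sides, it turns right.
\end{definition}

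The algorithm always reaches a solution, and it runs in polynomial space. The
main theorem of Goldberg~\cite{G15} is that its output is \pspace-complete to
compute for instances of \twodb. We prove this for the following very small
class of instances.

\begin{definition}\label{def:template}
A {\em template} $\tau$ of size $k$ and period $m$ is a collection of maps
\[
\tau_{ij}:\{0,\ldots,m-1\}^2\to\{1,2\}\qquad(1\le i,j\le k).
\]
Let $\cuts$ be a list of integer {\em cut points}
$0=a_0\le a_1\le\cdots\le a_k=2^n$. The discrete Brouwer function $\tau[\cuts]$
colours the boundary as in Definition~\ref{def:brouwer}, and gives an interior
point $(x,y)$ the colour
\[
\tau_{ij}(x\bmod m,\ y\bmod m),\qquad\text{where }
a_{i-1}\le x<a_i\text{ and }a_{j-1}\le y<a_j .
\]
\end{definition}

Thus the grid is divided into $k^2$ rectangular patches, some possibly empty,
and each is filled with a periodic pattern. When $\tau$ is fixed, an instance is
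just a list of $k$ integers. The function $\tau[\cuts]$ has at most $km+2$
distinct rows and at most $km+2$ distinct columns. A circuit of size $O(n)$ for
it is easily built from $\cuts$, so these are special instances of \twodb.

Finding some solution of such an instance is easy. If a coordinate of a solution
is more than $m+2$ away from every cut point, then subtracting $m$ from that
coordinate gives another solution. So even the lexicographically first solution
is found by inspecting a constant number of squares. The path-following solution
behaves differently.

\begin{theorem}\label{maintheorem}
There is a template $\tau$ for which it is \pspace-complete to compute the
output of the natural path-following algorithm on $\tau[\cuts]$, given the cut
points $\cuts$ in binary.

More precisely, from a quantified boolean formula $\Phi$ one can compute $\cuts$
in polynomial time so that the following hold.
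\begin{enumerate}
\item $\tau[\cuts]$ has exactly three solutions, namely the squares $(x,2^n-2)$
for $x=0$, $x=2^n-5$ and $x=2^n-4$.
\item The algorithm outputs the last of these if $\Phi$ is true, and the first
if $\Phi$ is false.
\item No square has the colours $1,2,1,2$ in cyclic order, so the tie-breaking
rule is never used.
\end{enumerate}
\end{theorem}

In particular, it is \pspace-complete to decide in which half of the grid the
path ends. The proof occupies Section~\ref{sec:proof}.

The theorem carries over to \sperner. An instance of that problem colours the
non-negative integer points with $x+y<2^{n'}$. Colour 0 is forbidden on $x=0$,
colour 1 on $y=0$, and colour 2 on the hypotenuse. Each unit square is cut along
its diagonal of slope $-1$, and a solution is a triangle with all three colours.
We extend $\tau[\cuts]$ to an instance $\tau^\triangle[\cuts]$ with $n'=n+1$:
recolour the origin 2, give the new points on $x=0$ colour 1, and give all other
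new points colour 0. On this instance the natural path-following algorithm for
\sperner~\cite{G15} enters through the edge from $(0,0)$ to $(0,1)$. It then
crosses edges with 1 on the left and 2 on the right until it reaches a solution.

\begin{corollary}\label{cor:sperner}
For the template $\tau$ of Theorem~\ref{maintheorem}, it is \pspace-complete to
compute the output of the natural path-following algorithm for \sperner\ on
$\tau^\triangle[\cuts]$, given $\cuts$ in binary.
\end{corollary}

\begin{proof}
The algorithm uses polynomial space. For hardness, take the cut points of
Theorem~\ref{maintheorem} and consider the squares on the path of
Definition~\ref{def:natural}. By item~3, each of them except the last has
exactly two sides with colours $\{1,2\}$, and none of these squares has a corner
of colour 0. This remains true of the first square when the origin is
recoloured, and its exit side is unchanged. The Sperner path enters each of
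these squares by one such side, and must leave by the other. The last square has
only one side with colours $\{1,2\}$, so the Sperner path ends inside it.
\qed
\end{proof}

Goldberg conjectured that his theorem extends to every path-following algorithm
for every \ppad-complete problem. He contrasted these algorithms with
lexicographic search, whose output has lower complexity. The next observation
shows that Definition~\ref{def:pfa} does not separate the two.

\begin{proposition}\label{prop:lex}
Every problem in \ppad\ has a path-following algorithm that returns the
lexicographically first solution. Hence the conjecture is false unless
$\pspace=\pnp$.
\end{proposition}

\begin{proof}
Let $(f,g)$ be any reduction to \eotl, and number the candidate solutions of an
instance $I$ as $0,\ldots,L$ in lexicographic order. Add to $f(I)$ a new start
vertex and a path
\[
\text{start}\to p_0\to q_0\to p_1\to q_1\to\cdots\to p_L\to q_L
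\to\text{old start}.
\]
Delete the arc $p_s\to q_s$ whenever candidate $s$ is a solution of $I$.
Successors and predecessors remain computable in polynomial time. The solutions
of the new graph are those of $f(I)$, which we decode by $g$, and the vertices
$p_s,q_s$ with $s$ a solution, which we decode as $s$. This is a reduction, and
the path from the new start ends at $p_s$ for the least solution $s$. That
solution can be found by binary search with an \np\ oracle.
\qed
\end{proof}

\paragraph{Motivation, and related work:}
It is \pspace-complete to find the end of the path that begins at {\bf 0} in an
\eotl\ graph~\cite{CP95,Pap94}, and to compute the equilibria found by the
Lemke--Howson algorithm~\cite{GPS11}. In the plane the difficulty is that paths
cannot cross. Chen and Deng~\cite{CD} proved \twodb\ \ppad-complete by
reconnecting paths at crossings, which changes where each path ends.
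Goldberg~\cite{G15} avoided crossings by laying out the evaluation tree of a
quantified boolean formula. Adler, Daskalakis and Demaine~\cite{ADD16} adapted
his reduction to the problem of deciding who has won on an implicitly encoded
Hex board. Both results allow the colour of a point to be the output of an
arbitrary efficient computation. They leave open whether path-following is hard
for colourings that are themselves trivial to analyse. To our knowledge,
Theorem~\ref{maintheorem} is the first hardness result for this problem with a
bounded number of periodic pieces.

There was some reason to expect an efficient algorithm here. Curves that run in
polynomially many bundles of parallel strands can be traced in polynomial time,
even when the numbers of strands are given in binary. This was shown by Agol,
Hass and Thurston~\cite{AHT06}; see also Erickson and Nayyeri~\cite{EN13}.
Eppstein~\cite{E23} showed that iterating a piecewise linear bijection of
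integers is hard for polynomial space, while iterating an integer interval
exchange takes polynomial time. His hard maps are not required to have a
crossing-free drawing. Our instances consist of a constant number of bundles,
joined without crossings along periodic seams. A seam may pass on some strands
and stop others, so it can multiply the position of a strand by a constant
without changing the order of the strands.

Several ingredients of the proof are borrowed. The reduction from \qbf\ through
its evaluation tree is Goldberg's. Evaluating a formula by series and parallel
connections is classical, and the relation between connectivity in grid graphs
and boundary-following is studied by Allender et al.~\cite{ABCDR09}. Computing
with affine maps chosen by residues goes back to Conway~\cite{C72}, and the
rounding map in Lemma~\ref{lem:div} is of the kind that arises in Mahler's $3/2$
problem~\cite{M68}. Hardness with only a constant number of integers as input is
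known for other problems, such as tiling with fixed rules~\cite{GI09} and short
Presburger sentences~\cite{NP17}. The main new step is Lemma~\ref{lem:loop},
which draws arbitrarily many repetitions of a periodic construction using a
single copy of it.

\section{Proof of Theorem~\ref{maintheorem}}\label{sec:proof}

Only hardness needs proof. We build a subgraph of the grid, made of boundedly
many periodic pieces, in which two given points are connected if and only if
$\Phi$ is true. The construction consists of four nested loops. From the inside
out, they test divisibility by a power of 3, test a digit of a product, apply
the digit test at every position, and evaluate the quantifiers. At the end we
convert the graph into a colouring.

Throughout, ``bounded'' means bounded by a constant independent of the input.
Integers are written in binary unless we say otherwise.

\begin{definition}\label{def:drawing}
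A {\em drawing} is a finite set of unit edges of the grid $\Z^2$, regarded as a
graph. An {\em array} with {\em steps} $s,t\ge1$ is a drawing of the form
\[
\{e+(si,tj):0\le i<i_0,\ 0\le j<j_0\},
\]
where $e$ is a unit edge. A drawing has {\em complexity} at most $K$ if it is
given as a union of at most $K$ arrays with steps at most $K$.
\end{definition}

The numbers $i_0,j_0$ do not count towards the complexity. For example, a bundle
of aligned parallel segments with bounded equal spacing is a single array,
whatever their number and length. Bounded complexity is preserved by symmetries
of the grid, by unions of boundedly many drawings, and by horizontal stretching
by a bounded integer factor.

\paragraph{Cables:}
A {\em run} is a set of equally spaced grid points on a horizontal line, whose
spacing is even and bounded. Suppose that two runs on the $x$-axis, with
spacings $s$ and $t$, have coordinates
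\[
x_0<\cdots<x_L\ <\ x'_L<\cdots<x'_0 .
\]
A {\em cable} of depth $d\ge1$ joins them in mirror order, $x_i$ to $x'_i$, as
follows.

In the square $[0,2L]^2$, take the two edges of the path
$(x,y),(x+1,y),(x+1,y-1)$ whenever $0\le x<2L$, $0<y\le2L$ and $x+y$ is even.
This drawing has bounded complexity. It connects $(0,2j)$ to $(2j,0)$ for
$0\le j\le L$. Different values of $j$ lie in different components, since every
edge preserves $\lfloor(x+y)/2\rfloor$. Place two stretched copies of it by the
maps
\[
(x,y)\mapsto(x_L-sx/2,\,-d-y)\qquad\text{and}\qquad
(x,y)\mapsto(x'_L+tx/2,\,-d-y).
\]
Add a vertical segment of length $d$ below each point of the two runs, and a
horizontal segment from $(x_L,-d-2j)$ to $(x'_L,-d-2j)$ for each $0\le j\le L$.

The result has bounded complexity. It meets the axis only in the two runs, and
the only connections it makes between their points are $x_i$ to $x'_i$. It lies
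in a U-shaped region, formed by the columns below the two runs and a horizontal
band between heights $-d-2L$ and $-d$. An upside-down cable will be called an
{\em arch}.

\begin{lemma}\label{lem:wiring}
Let boundedly many drawings of bounded complexity lie in disjoint rectangles
standing on the $x$-axis. On their bottom sides, choose boundedly many runs that
occupy disjoint intervals. Suppose that all but two of the runs are matched into
pairs of equal cardinality, that the pairs nest like brackets, and that no pair
encloses either of the two remaining runs $I$ and $O$.

Then we can compute in polynomial time a drawing of bounded complexity in a
rectangle, whose bottom side carries copies of $I$ and $O$ with their points in
the original order. Two of these points are connected exactly when the original
points become connected on identifying each matched pair of runs in mirror order.
\end{lemma}

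\begin{proof}
Say $I$ is left of $O$. To the right of everything, put runs $O'$ and then $I'$
of spacing 2, and match them with $O$ and $I$. The pairs still nest. Join every
pair by a cable, working from the inside out and making each cable deep enough
to pass below those that it encloses. The cables are then disjoint. Extend the
points of $O'$ and $I'$ upwards to a common height above all the rectangles, and
rotate the whole drawing through $180^\circ$. The cables to $O'$ and $I'$
reverse the order of the points of $I\cup O$, and the rotation restores it.
\qed
\end{proof}

\paragraph{Gadgets:}
We describe connections using infinitely many terminals, and draw only a finite
part of them.

\begin{definition}\label{def:gadget}
A {\em gadget} is an equivalence relation on the {\em terminals} $\tin(x)$ and
$\tout(x)$, for $x\in\Z$. We call these inputs and outputs, and call $x$ the
{\em index}. We specify a gadget by listing pairs that it {\em joins}; these
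generate the relation. A gadget has {\em period} $(p,q)$, where $p,q\ge1$, if it
is invariant under adding $p$ to all input indices and $q$ to all output
indices.

A {\em box} for a gadget $G$ with {\em window} $N\ge1$ is a drawing in a
rectangle with two runs on its bottom side, named from left to right
\[
\tin(-N),\ldots,\tin(N)\qquad\text{and}\qquad\tout(N),\ldots,\tout(-N),
\]
such that two of these points are connected exactly when they are equivalent in
$G$.

A family of gadgets is {\em drawable} if there is a polynomial-time algorithm
that takes $N$ and the parameters specifying a member, and produces a box for
that member with window $N$. The complexity of the box and the spacings of its
runs must be bounded by one constant for the whole family.
\end{definition}

The {\em reverse} $G^*$ is obtained from $G$ by exchanging $\tin(x)$ with
$\tout(-x)$ for every $x$. To form a {\em product} $G_1\cdots G_r$, take points
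$(i,x)$ with $0\le i\le r$ and $x\in\Z$, and place $G_i$ with its inputs on
layer $i-1$ and its outputs on layer $i$. The classes of the equivalence
relation that the factors generate are the {\em components}. The product is the
restriction of this relation to layer $0$, as inputs, and layer $r$, as outputs.
Products are associative, and $(GH)^*=H^*G^*$.

A family of products is {\em confined} if, from $N$ and the parameters, we can
compute in polynomial time an integer $M\ge N$ with this property: every
component that meets layer $0$ or layer $r$ at an index in $[-N,N]$ has all its
indices in $[-M,M]$.

Call a fixed gadget of period $(p,q)$ {\em elementary} if it consists of the
translates of one finite piece, on $p$ consecutive inputs and $q$ consecutive
outputs, that can be drawn without crossings in a rectangle. Here the inputs
must lie on the bottom and the outputs on the top, both increasing from left to
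right. For a fixed integer $b\ge1$, the gadget $\Mul_b$ that joins $\tin(x)$ to
$\tout(bx)$ is elementary. So is $\Mul_b^*$, which joins $\tin(bx)$ to
$\tout(x)$. We also use the gadgets $\Add_A$, which join $\tin(x)$ to
$\tout(x+A)$. Note that $\Add_A^*=\Add_A$.

\begin{lemma}\label{lem:basic}
Elementary gadgets are drawable, as is the family $\Add_A$ with $A\in\Z$. A
confined product of boundedly many drawable gadgets is drawable.
\end{lemma}

\begin{proof}
Draw the finite piece of an elementary gadget on a sufficiently fine grid, using
disjoint trees for its classes. Use a rectangle whose width $\omega$ is a
multiple of $4pq$, and avoid its vertical sides. Put the inputs at the odd
multiples of $\omega/(2p)$ and the outputs at the odd multiples of
$\omega/(2q)$. Any number of copies placed side by side form a drawing of
bounded complexity, whose inputs and outputs are runs. An arch, followed by
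vertical segments, brings the required outputs down on the right in reversed
order.

For $\Add_A$, take a box for $\Mul_1$ with window $N+|A|$ and rename its output
$y-A$ as $y$. For a product, stand boxes with window $M$ for the factors in a
row, match the outputs of each with the inputs of the next, and apply
Lemma~\ref{lem:wiring}. Confinement ensures that no connection between terminals
with indices in $[-N,N]$ is lost.
\qed
\end{proof}

\paragraph{Drawing a loop:}
We next draw products whose length is not bounded. A periodic gadget acts in the
same way on many disjoint ranges of indices, so one box can serve for all the
repetitions. A feedback connection takes each range of outputs to the next range
of inputs, and the wires form a spiral. To leave the centre of the spiral
without a crossing, they return through the gaps between its turns. The return
trip applies the reverse gadget.

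\begin{lemma}\label{lem:loop}
Let $G$ and $H$ range over drawable families, and suppose that a period $(p,q)$
of $G$ with $q\ge p$ is given. Let $r\ge1$ be given in unary, or in binary if
$p=q$. If the products $G^rH(G^*)^r$, with their $2r+1$ factors, are confined,
then they form a drawable family.
\end{lemma}

\begin{proof}
Given the window $N$, let $M$ be the confinement bound. Put $\lambda=q/p$. Let
$D=6Mp^{r+1}$ if $q>p$, and $D=6Mp$ if $q=p$. Define
\[
\beta_0=0,\qquad\gamma_0=D/2,\qquad
\beta_{i+1}=\lambda\beta_i+D,\qquad\gamma_{i+1}=\lambda\gamma_i+D .
\]
By induction, $\gamma_i-\beta_i=\beta_{i+1}-\gamma_i=\lambda^iD/2$. Hence
$\beta_0<\gamma_0<\beta_1<\cdots<\beta_r<\gamma_r$ are multiples of $p$, and
consecutive ones differ by at least $3M$. Each can be computed in polynomial
time; when $p=q$ we have $\beta_i=iD$ and $\gamma_i=iD+D/2$.

Take one box for $G$ with window $\gamma_r+M$. Give its terminal $\tin(x)$ the
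{\em address} $x$, and its terminal $\tout(y)$ the address $y+D$. The following
runs occur on it from left to right:
\[
\begin{array}{lll}
I: & \text{inputs with addresses in} & [-N,N],\\
O: & \text{inputs with addresses in} & \gamma_0+[-N,N],\\
F_{\tin}: & \text{inputs with addresses in} & [\beta_1-M,\gamma_{r-1}+M],\\
V: & \text{outputs with addresses in} & \gamma_r+[-M,M],\\
U: & \text{outputs with addresses in} & \beta_r+[-M,M],\\
F_{\tout}: & \text{outputs with addresses in}\ & [\beta_1-M,\gamma_{r-1}+M].
\end{array}
\]
To its right put a box for $H$ with window $M$ and runs $H_{\tin},H_{\tout}$.
Over this second box put an arch, whose left and right feet $E,E'$ each have as
many points as $F_{\tin}$. Apply Lemma~\ref{lem:wiring} to the nested pairs
\[
(F_{\tin},E'),\qquad(V,H_{\tout}),\qquad(U,H_{\tin}),\qquad(F_{\tout},E),
\]
as in Figure~\ref{fig:loop}. If $r=1$, then $F_{\tin}$ and $F_{\tout}$ are empty
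and the arch is omitted. The resulting drawing has bounded complexity.

\begin{figure}
\centering
\begin{tikzpicture}[scale=1.1]
\draw[dashed,thick] (0,0) rectangle (6.5,1.2);
\draw[dashed,thick] (8,0) rectangle (10,1.2);
\node at (3.25,0.9) {$G$};
\node at (9,0.9) {$H$};
\node at (0.5,0.3) {$I$};
\node at (1.5,0.3) {$O$};
\node at (2.5,0.3) {$F_{\tin}$};
\node at (4,0.3) {$V$};
\node at (5,0.3) {$U$};
\node at (6,0.3) {$F_{\tout}$};
\node at (7.2,0.1) {$E$};
\node at (8.5,0.3) {$H_{\tin}$};
\node at (9.5,0.3) {$H_{\tout}$};
\node at (10.85,0.1) {$E'$};
\draw[line width=2.5pt,gray] (0.5,0)--(0.5,-0.6);
\draw[line width=2.5pt,gray] (1.5,0)--(1.5,-0.6);
\draw[line width=2.5pt,rounded corners] (5,0)--(5,-0.8)--(8.5,-0.8)--(8.5,0);
\draw[line width=2.5pt,rounded corners] (4,0)--(4,-1.2)--(9.5,-1.2)--(9.5,0);
\draw[line width=2.5pt,rounded corners] (6,0)--(6,-0.4)--(7.5,-0.4)--(7.5,1.6)
  --(10.5,1.6)--(10.5,-1.6)--(2.5,-1.6)--(2.5,0);
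\end{tikzpicture}
\caption{Drawing $G^rH(G^*)^r$ with one box for $G$ and one for $H$. Each thick
line is a bundle of parallel wires. The runs $I$ and $O$ become the inputs and
outputs of the new box. Increasing $r$ enlarges the parts without adding
any.}\label{fig:loop}
\end{figure}

Recall that input indices increase from left to right, while output indices
decrease. The route from $F_{\tin}$ to $F_{\tout}$ reverses the order three
times, so it identifies terminals of equal address. The other two cables
identify $\tin(x)$ of $H$ with the output of address $\beta_r+x$, and $\tout(x)$
of $H$ with the output of address $\gamma_r-x$. The terminals $\tin(x)$ and
$\tout(x)$ of the new box are the inputs of addresses $x$ and $\gamma_0-x$.

Call a terminal {\em used} if it belongs to the box for $H$, or is an input of
$G$ with address in $[-M,\gamma_{r-1}+M]$, or is an output of $G$ with address
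in $[\beta_1-M,\gamma_r+M]$. After the identifications, the used terminals form
{\em nodes} with distinct addresses. No cable touches an unused terminal. So
connectivity between nodes is generated by the equivalences of $G$ and $H$ among
used terminals.

Now map the points of the product with $|x|\le M$ to nodes, by
\[
\psi(i,x)=\beta_i+x,\qquad\psi(2r+1-i,x)=\gamma_i-x\qquad(0\le i\le r).
\]
This map is injective, and it takes the outer terminals with indices in $[-N,N]$
to the terminals of the new box with the same names. Consider the factor $G$
between layers $i$ and $i+1$. On it, $\psi$ shifts input indices by $\beta_i$
and output indices by $\beta_{i+1}-D=\lambda\beta_i$. This shift is a symmetry
of $G$, because $p$ divides $\beta_i$. On the factor $G^*$ between layers $2r-i$
and $2r+1-i$, the map $\psi$ undoes the reversal and then applies the symmetry
$(\gamma_i,\lambda\gamma_i)$. On the factor $H$ it preserves the names of
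terminals.

Let $\mathcal C$ be a component that contains an outer terminal with index in
$[-N,N]$, and let $P\in\mathcal C$. The point $P$ belongs to one or two factors,
and the node $\psi(P)$ consists of exactly one used terminal for each of them.
The class of $P$ in such a factor lies in $\mathcal C$, so its indices are in
$[-M,M]$. By the previous paragraph, $\psi$ maps it onto the entire class of the
corresponding terminal of $G$ or $H$. Therefore $\psi(\mathcal C)$ is connected,
and is connected to no other node. As $\psi$ is injective, the new box has
exactly the required connections.
\qed
\end{proof}

\paragraph{Arithmetic tests:}
For $T\subseteq\Z$, the {\em filter} $[T]$ joins $\tin(x)$ to $\tout(x)$ for
each $x\in T$. We call a family of sets drawable if its filters are drawable. We
have
\[
[T]^*=[-T],\qquad[T][T']=[T\cap T'],\qquad\Add_{-A}[T]\Add_A=[T+A].
\]
These products are confined, with $M=N$ and $M=N+|A|$. So drawability of sets is
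preserved by translations and by intersections of boundedly many sets.

Our first task is to test a congruence with a large modulus, although the
drawing may use only bounded periods.

\begin{lemma}\label{lem:div}
The sets $T_Q=\{x:Q\nmid x\}$, for $Q=3^j$ with $j\ge1$, are drawable.
\end{lemma}

\begin{proof}
Define $F(3t+\varepsilon)=4t+\varepsilon$ for $\varepsilon\in\{-1,0,1\}$. This
function is strictly increasing, and $F(-x)=-F(x)$. On multiples of 3 it equals
$4x/3$. Hence $Q$ divides $x$ exactly when $x,F(x),\ldots,F^{j-1}(x)$ are all
multiples of 3.

Let $G$ join $\tin(3x+\sigma)$ to $\tout(3F(x)+\sigma)$ for every $x$ and
$\sigma=\pm1$. When $3\nmid x$, let it also join $\tin(3x-1)$ to $\tin(3x+1)$;
we call this a {\em rung}. The gadget $G$ is elementary with period $(9,12)$:
its piece has inputs $-4,\ldots,4$ and outputs $-5,\ldots,6$. Since $F$ is odd,
$G^*$ is $G$ with inputs and outputs exchanged.

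Consider $\Lambda=G^j\,\Mul_1\,(G^*)^j$. For each $x$ it has two {\em rails},
one for each $\sigma=\pm1$. The rail runs from $\tin(3x+\sigma)$ to
$\tout(3x+\sigma)$, through index $3F^i(x)+\sigma$ on layers $i$ and $2j+1-i$.
Since $F$ is injective, these two rails are connected to no other points. In
particular the product is confined, with $M=3\cdot2^jN+1$, and it is drawable by
Lemma~\ref{lem:loop}. The two rails of $x$ are joined by a rung exactly when
$Q\nmid x$. Entering on one rail and leaving on the other gives
\[
[T_Q]=\Mul_3\,\Add_{-1}\,\Lambda\,\Add_{-1}\,\Mul_3^* .
\]
This product of five factors is confined with $M=3N+2$, so Lemma~\ref{lem:basic}
applies.
\qed
\end{proof}

Write $\|z\|_Q$ for the distance from $z$ to the nearest multiple of $Q$. The
next loop may have exponentially many turns.

\begin{lemma}\label{lem:interval}
The sets
\[
T(Q,\alpha,c,h)=\{x:\|\alpha x-c\|_Q>h\}
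\]
are drawable, where $Q\ge3$ is a power of 3, and $\alpha,c,h$ are integers with
$3\nmid\alpha$ and $h\ge1$.
\end{lemma}

\begin{proof}
Compute $A$ with $0<A<Q$ and $\alpha A\equiv1\pmod Q$. The gadget
$G=[T_Q]\Add_A$ is drawable and has period $(Q,Q)$. Its reverse is
$G^*=\Add_A[T_Q]$. In $G^h[T_Q](G^*)^h$, every component is a path that crosses
each factor at most once, and each factor changes the index by at most $A$. So
the product is confined with $M=N+2hA$. It is drawable by the case $p=q$ of
Lemma~\ref{lem:loop}.

This product joins $\tin(x)$ to $\tout(x+2hA)$ exactly when none of
$x,x+A,\ldots,x+2hA$ is divisible by $Q$, and it joins nothing else. Multiplying
on both sides by $\Add_{-hA}$ gives the filter of
\[
\{x:Q\nmid x+iA\text{ for all }|i|\le h\}=\{x:\|\alpha x\|_Q>h\}.
\]
Translating this set by $cA$ completes the proof.
\qed
\end{proof}

\begin{lemma}\label{lem:scan}
Fix an integer $B\ge2$. Let $T$ range over a drawable family of sets with $T=-T$
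and $T+Q=T$, where $Q\ge1$ is given. For $r\ge1$ in unary, the sets
\[
\{x:B^tx\in T\text{ for all }0\le t\le r\}
\]
are drawable.
\end{lemma}

\begin{proof}
The gadget $G=[T]\Mul_B$ is drawable and has period $(Q,BQ)$, and
$G^*=\Mul_B^*[T]$. The product $G^r[T](G^*)^r$ multiplies the index by $B$ a
total of $r$ times and then divides it back, testing membership in $T$ at every
stage. So it is the required filter. It is confined with $M=B^rN$, and
Lemma~\ref{lem:loop} applies.
\qed
\end{proof}

\paragraph{Encoding the formula:}
We reduce from \qbf, which is \pspace-complete for formulae in conjunctive
normal form~\cite{SM73}. Write
\[
\Phi=\mathsf Q_2v_2\cdots\mathsf Q_wv_w\,\phi,
\]
where $w\ge2$ and $\phi$ has $\kappa\ge1$ clauses. We first restate $\Phi$ as a
game with local rules, in the manner of a Cook--Levin tableau.

The game has $\ell=(\kappa+1)w$ rounds. In round $i$ the existential player
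picks $e_i\in\{-2,\ldots,2\}$, and then the universal player picks
$u_i\in\{-1,0,1\}$. The number $\mu_i=3e_i+u_i+7\in\{0,\ldots,14\}$ determines
both choices. Put $\mu_i=0$ for $i\le0$. By a fixed surjection from
$\{-2,\ldots,2\}$ onto $\{0,1\}^2$, we read $e_i$ as a pair of bits $(b_i,s_i)$.
Round $i=gw+j$, where $0\le g\le\kappa$ and $1\le j\le w$, has the following
rule.
\begin{itemize}
\item If $g=0$, $j\ge2$ and $\mathsf Q_j=\forall$, then $b_i=|u_{i-1}|$. The
other rounds with $g=0$ are unconstrained.
\item If $g\ge1$ and $j=1$, then $s_i=0$.
\item If $g\ge1$ and $j\ge2$, then $b_i=b_{i-w}$. Moreover $s_i=1$ exactly when
$s_{i-1}=1$ or setting $v_j=b_i$ satisfies clause $g$. If $j=w$, we also require
$s_i=1$.
\end{itemize}
The existential player wins if all the rules hold. In the first $w$ rounds the
players assign $v_j=b_j$ in the order of the quantifiers, with the universal
player controlling the universal variables. After that the choices $u_i$ have no
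effect. The rules of block $g\ge1$ copy the assignment, and can be met exactly
when it satisfies clause $g$. So the existential player has a winning strategy
if and only if $\Phi$ is true.

The rule of round $i$ says that $(\mu_{i-w},\mu_{i-1},\mu_i)$ lies in a certain
subset of $\{0,\ldots,14\}^3$. Number all such subsets $0,\ldots,\rho-1$, and
let $\rho_i$ be the number of the subset for round $i$. Put $C=15\rho$, and let
$B$ be the least power of 3 with $B\ge3C^3$. The numbers $\rho$, $C$ and $B$ are
absolute constants. The {\em code} of a play is the integer
\[
x=\sum_{i=1}^{\ell}(3e_i+u_i)B^{\ell-i}.
\]

\begin{lemma}\label{lem:win}
There is a drawable family of sets $W_\Phi$, with parameter $\Phi$, such that
the code of a play lies in $W_\Phi$ exactly when the existential player wins
that play.
\end{lemma}

\begin{proof}
Let $X_0=\sum_{i=1}^\ell(7+15\rho_i)B^{\ell-i}$. If $x$ is the code of a play,
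then
\[
X=x+X_0=\sum_{i=1}^\ell z_iB^{\ell-i},\qquad\text{where }
z_i=\mu_i+15\rho_i<C .
\]
Put $z_i=0$ for $i\notin\{1,\ldots,\ell\}$. One multiplication collects the data
for each rule into a single digit. Namely, for $\alpha=1+CB^{w-1}+C^2B^w$ we
have
\[
\alpha X=\sum_{i=1}^{\ell+w}y_iB^{\ell+w-i},\qquad\text{where }
y_i=z_{i-w}+Cz_{i-1}+C^2z_i<C^3 .
\]
Call $y=z+Cz'+C^2z''$, with $0\le z,z',z''<C$, {\em bad} if the triple
$(z,z',z'')$ reduced modulo 15 lies outside the subset numbered
$\lfloor z''/15\rfloor$. The set of bad numbers does not depend on $\Phi$. For
$1\le i\le\ell$, the rule of round $i$ fails exactly when $y_i$ is bad.

Let $Q=B^{\ell+w}$ and $h=Q/(3B)$, and define
\[
T=\bigcap_{y\text{ bad}}\ \bigcap_{\sigma=\pm1}T(Q,\alpha,3h\sigma y,h).
\]
Since $3\nmid\alpha$ and there are boundedly many terms, $T$ is drawable by
Lemma~\ref{lem:interval}. Also $T+Q=T$, and $T=-T$ because both signs occur.

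For $1\le i\le\ell$, multiplying by $B^{i-1}$ makes $y_i$ the leading digit
modulo $Q$:
\[
\alpha B^{i-1}X\equiv3hy_i+\delta_i\pmod Q,\qquad
0\le\delta_i\le\frac{(C^3-1)Q}{B(B-1)}\le h .
\]
As $Q=3hB$, it follows that $\|\alpha B^{i-1}X-3h\sigma y\|_Q\le h$ if and only
if $y_i\equiv\sigma y\pmod B$. Both $y_i$ and $y$ lie in $[0,B/3)$, so this
congruence holds for some sign $\sigma$ exactly when $y_i=y$. Thus
$B^{i-1}X\in T$ exactly when the rule of round $i$ holds. We may therefore take
\[
W_\Phi=\{x:B^t(x+X_0)\in T\text{ for all }0\le t\le\ell-1\}.
\]
This is a translate of a set from Lemma~\ref{lem:scan}, and all its parameters
are computable from $\Phi$ in polynomial time.
\qed
\end{proof}

\begin{lemma}\label{lem:qbf}
From $\Phi$ we can compute in polynomial time a box of bounded complexity in
which $\tin(0)$ is connected to $\tout(0)$ if and only if $\Phi$ is true.
\end{lemma}

\begin{proof}
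For every $x\in\Z$ and $e\in\{-2,\ldots,2\}$, let $G$ join
\[
\tin(x)\text{ to }\tout(Bx+3e-1),\qquad
\tout(Bx+3e)\text{ to }\tout(Bx+3e+1).
\]
This gadget is elementary with period $(1,B)$: its piece is a star with five
prongs, with a pair of adjacent outputs joined to the right of each prong. The
reverse $G^*$ joins
\[
\tin(Bx+3e+1)\text{ to }\tout(x),\qquad
\tin(Bx+3e-1)\text{ to }\tin(Bx+3e).
\]
In $G[T]G^*$ there are thus five possible routes from $\tin(x)$ to $\tout(x)$,
one for each $e$. The route for $e$ crosses the filter forwards at $Bx+3e-1$,
backwards at $Bx+3e$, and forwards again at $Bx+3e+1$. Since $B\ge15$, routes
for different $x$ are disjoint. Hence for every $T\subseteq\Z$,
\[
G[T]G^*=\bigl[\{x:\exists e\in\{-2,\ldots,2\}\ \forall u\in\{-1,0,1\}\ \
Bx+3e+u\in T\}\bigr].
\]
By induction, $G^\ell[W_\Phi](G^*)^\ell$ joins $\tin(0)$ to $\tout(0)$ exactly
when
\[
\exists e_1\forall u_1\cdots\exists e_\ell\forall u_\ell\quad
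\sum_{i=1}^\ell(3e_i+u_i)B^{\ell-i}\in W_\Phi .
\]
By Lemma~\ref{lem:win}, this says that $\Phi$ is true.

To check confinement, label a point of index $y$ on layer $i$ or $2\ell+1-i$,
where $0\le i\le\ell$, with the integer nearest to $y/B^i$. Since $B$ is odd and
at least 15, every factor preserves labels. So we can take $M=(N+1)B^\ell$. Now
apply Lemma~\ref{lem:loop} with window $N=1$.
\qed
\end{proof}

\paragraph{Proof that the path encodes the truth value of $\Phi$:}
Choose the least $n$ such that, with $Z=2^{n-1}-1$, the box of
Lemma~\ref{lem:qbf} fits in $[2,Z-2]^2$. Then $n$ is polynomial in the size of
$\Phi$. Place the box there with its bottom side on $y=2$, and add three paths:
\begin{itemize}
\item the left side of the square $[0,Z]^2$;
\item a path from $\tin(0)$ down to $y=1$, and then left to $x=0$;
\item a path from $\tout(0)$ down to $y=1$, right to $x=Z-1$, and up to
$(Z-1,Z)$.
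\end{itemize}
The last two are disjoint, since $\tin(0)$ is left of $\tout(0)$. The resulting
drawing $\Gamma$ has complexity at most some absolute constant $K$. It connects
$(Z-1,Z)$ to the left side exactly when $\Phi$ is true.

For each edge $\{P,P'\}$ of $\Gamma$, give colour 1 to the points $2P$, $P+P'$
and $2P'$. Give colour 2 to the remaining points of $[0,2Z]^2$. The left and
bottom sides then obey the boundary condition. Since $2Z=2^n-2$, only the top
row and the right column remain, and we colour them as the boundary condition
requires. Two points $2P,2P'$ of colour 1 are joined by a grid path of colour 1
exactly when $P$ and $P'$ are connected in $\Gamma$.

Every unit square in $[0,2Z]^2$ has one corner with both coordinates odd, which
has colour 2. If either neighbouring corner has colour 1, then so does the
opposite corner. Every unit square outside $[0,2Z]^2$ has a corner of colour 0.
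This proves item~3 of the theorem.

A solution must touch the top row or the right column. In $[0,2Z]^2$, the column
$x=2Z$ has colour 2 throughout, and the row $y=2Z$ has colour 1 only at $x=0$
and $x=2Z-2$. So the solutions are exactly the squares
\[
(0,2Z),\qquad(2Z-3,2Z),\qquad(2Z-2,2Z),
\]
which proves item~1. In each of them, only the bottom side has colours
$\{1,2\}$. The algorithm cannot enter the second, because it would have colour 2
on its left.

All squares visited before the last have only colours 1 and 2, and so lie in
$[0,2Z]^2$. By item~3, the corners of one colour in such a square are connected
along its sides. It follows that the left endpoints of all the sides crossed by
the algorithm are connected in colour 1 to $(0,0)$. Likewise, the right
endpoints are connected in colour 2 to $(1,0)$.

If the algorithm ends in the third solution, then $(2Z-2,2Z)$ is connected in
colour 1 to the left side, so $\Phi$ is true. If it ends in the first, then a
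grid path of colour 2 in $[0,2Z]^2$ joins $(1,0)$ to $(1,2Z)$. This path
separates the left side from $(2Z-2,2Z)$, so $\Phi$ is false. This proves
item~2.

\paragraph{Proof that one template suffices:}
Each array of $\Gamma$, with steps $s,t\le K$, contributes three sets of points
of colour 1. Each of these sets is the intersection of a rectangle
$[x_1,x_2)\times[y_1,y_2)$ with a coset of $2s\Z\times2t\Z$. Take as cut points
$0$, $2^n$, and the numbers $x_1,x_2,y_1,y_2$ for all these sets. Repeat cut
points if necessary, to obtain exactly $k_0=12K+1$ intervals.

Each patch is now contained in, or disjoint from, each of the rectangles. So
within a patch the colour of an interior point depends only on its coordinates
modulo $m=2\cdot K!$. Our colouring is therefore $\tau'[\cuts']$ for a template
$\tau'$ of size $k_0$ and period $m$. Both $\tau'$ and $\cuts'$ are computable
in polynomial time.

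The template $\tau'$ may depend on $\Phi$, but there are only finitely many
templates of size $k_0$ and period $m$. Let $\tau$ contain all of them as
consecutive diagonal blocks, with its other entries arbitrary. Given $\Phi$,
assign the intervals of $\cuts'$ to the block holding $\tau'$, and make all
other intervals empty. The resulting list $\cuts$ satisfies
$\tau[\cuts]=\tau'[\cuts']$, and $\tau$ does not depend on $\Phi$. This
completes the proof of Theorem~\ref{maintheorem}.
\qed

\section{Conclusion and Further Work}

The natural path in a two-dimensional Sperner or Brouwer colouring is
\pspace-hard to follow to its end even when the patterns and their arrangement
are fixed, and only a constant number of binary side lengths vary. On the same
instances the lexicographically first solution is computable in polynomial time.
By Proposition~\ref{prop:lex}, that solution is also the output of a
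path-following algorithm. Unless $\pspace=\pnp$, a general hardness principle of
the kind proposed in~\cite{G15} will therefore need a narrower definition of
path-following.

Our template is very large, and it would be interesting to know how small it can
be. Period 1 is easy, since the path then consists of $O(k^2)$ straight pieces.
We do not know the least period, or the least number of patches, that gives
\pspace-completeness. Nor do we know whether one integer suffices as input: is
the problem still hard when the cut points are fixed rational multiples of the
side length of the grid, and that side length is an arbitrary integer written in
binary?

\end{document}
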